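# Constraint-Adapted Compressors and the Optimal Linear Rate of Distributed Optimization with Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best linear convergence rate of distributed strongly convex optimization is studied when each agent holds private linear equality constraints and broadcasts finitely many bits per round. A constraint-adapted compressor is proposed, which quantizes in a moving frame and refines different directions at different speeds. On complete graphs, it is shown to be optimal among all algorithms, and the optimal rate is found exactly for arbitrary data rates and numbers of constraints. On every connected graph with equal data rates, the optimal exponent is determined up to an absolute constant. In particular, if all agents hold equally many constraints, one bit of accuracy costs each agent $\Theta(d\min\{1,r/\kappa\})$ bits. Here $d$ is the number of variables, $r$ is the dimension of the feasible set and $\kappa$ is the vertex connectivity. The converse bounds hold for randomized algorithms and for almost every instance.

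## 1. Introduction

Networks of cooperating devices, from power systems to robot teams, often have to minimize a sum of private costs subject to private constraints [1]. For linear equality constraints, tight round complexities are known for first-order methods that exchange exact vectors [2]. Over a digital channel, however, the speed of convergence is limited by the number of bits that can be sent.

Linear convergence is compatible with finite data rates, both for distributed optimization [3, 4] and for network linear equations [5]. Ren et al. [6] unified many compression rules in the class of spatio-temporal (ST) compressors. Ren, Wang, Wu and Shi [7] applied this class to equality-constrained problems, and proposed as future work the design of compressors that exploit the constraints. An ST compressor drives its error to zero in every direction of $\mathbb R^d$, although the feasible set may have a far smaller dimension. The difficulty in using this fact is that no agent knows the feasible set.

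The available lower bounds do not say how much can be gained. Without constraints, each agent needs on the order of $d$ bits per bit of accuracy [8, 9]. Linear systems, regression and linear programs are treated in [10, 11]. Counting possible solutions, as in [8], only shows that an agent with $q$ constraints needs $q+r$ bits per bit of accuracy. Bounds that go beyond counting are classical for real-valued messages under regularity conditions [12, 13], but those conditions exclude digital protocols.

In this paper, we answer the question of [7] for distributed linear equality constraints. There are two contributions. First, we construct a family of constraint-adapted compressors that interpolates between exchanging dual information and exchanging the constraints themselves. Second, we prove that this family is optimal among all finite-rate algorithms, exactly on complete graphs and up to an absolute constant on all graphs. The savings can be of order $d$, and the optimal cost can exceed the counting bound by a factor of order $\sqrt d$.

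The algorithm builds on filtered errors and scaled quantizers [6, 7], quantized second-order information [14], the null-space method [15] and network coding [16, 17]. The converse tracks the entropy of a random feasible direction. It uses a continuous form of Lindsey's lemma (see [18]) and an entropy form of the Busemann–Straus–Grinberg inequality [19, 20], both proved below.

***Notation.*** The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $|\cdot|_\infty$ the largest absolute entry. We write $a_+=\max\{a,0\}$, and $A^\dagger$ for the pseudoinverse. Logarithms have base 2. Differential entropy and mutual information are denoted by $h(\cdot)$ and $I(\cdot\,;\cdot)$. The subscript $-i$ refers to all agents other than $i$.

## 2. Problem Formulation

### 2.1 Constrained Distributed Optimization

The agents $\mathrm V=\{1,\dots,n\}$, $n\ge2$, communicate over a connected undirected graph $\mathrm G$. Its vertex connectivity is $\kappa$, with $\kappa=n-1$ if $\mathrm G$ is complete. We study the problem called DLEC-DO in [7]:

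$$
\min_{x_i\in\mathbb R^d}\ \sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad x_i=x_j,\quad A_ix_i=b_i,\quad\forall i,j\in\mathrm V. \tag{1}
$$

Only agent $i$ knows $f_i$, $A_i\in\mathbb R^{q_i\times d}$ and $b_i\in\mathbb R^{q_i}$, where $q_i\ge0$. Let $A$ and $b$ be the stacked data, and put

$$
q(S)=\sum_{i\in S}q_i,\qquad r=d-q(\mathrm V).
$$

We assume $r\ge1$ throughout.

**Assumption 1.** The following hold for a known constant $M$.

i) Each $f_i$ has an $M$-Lipschitz Hessian, $\|\nabla f_i(0)\|\le M$ and $\|\nabla^2f_i\|\le M$. Moreover, $\sum_i\nabla^2f_i\succeq I/M$.

ii) $\|A\|\le M$, $\|b\|\le M$ and $AA^T\succeq I/M$. $\square$

The feasible set thus has dimension $r$, and (1) has a unique solution $x^*$.

### 2.2 Finite-Rate Algorithms

**Definition 1.** In each round of a *finite-rate algorithm*, agent $i$ broadcasts one word of $R_i\in\mathbb N_+$ bits to its neighbors. After round $k$, it outputs an estimate $x_{i,k}$. Words and estimates are arbitrary measurable functions of the agent's data, the words it has already heard, and a common random seed. The algorithm has *exponent* $\alpha$ on an instance if

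$$
\max_i\|x_{i,k}-x^*\|=\mathcal O(2^{-\alpha k}).
$$

The *optimal exponent* $\alpha^*$ is the supremum of all $\alpha$ such that, for every $M$, some algorithm almost surely has exponent $\alpha$ on each instance satisfying Assumption 1. $\square$

The graph, the dimensions and the data rates are public, and local computation is exact and unrestricted. The model covers every compressor with fixed-length digital messages. In the notation $\|x_{i,k}-x^*\|^2=\mathcal O(\beta^k)$ of [7], the infimum of the attainable $\beta$ is $4^{-\alpha^*}$.

Our converse bounds hold in the following stronger sense.

**Definition 2.** The bound $\alpha^*\le a$ *holds almost everywhere* if the following is true for every algorithm and all fixed $\phi_1,\dots,\phi_n$ satisfying Assumption 1 i). For Lebesgue-almost all $(A_i,b_i,c_i)_{i\in\mathrm V}$, the algorithm almost surely has no exponent above $a$ on the instance with costs $f_i(x)=\phi_i(x)-c_i^Tx$. $\square$

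This implies $\alpha^*\le a$, because for large $M$ a set of such instances with positive measure satisfies Assumption 1.

## 3. Main Results

### 3.1 Constraint-Adapted Compression over Complete Graphs

The constraints of agent $i$ can be handled in two ways. The other agents can send the gradient components that determine its Lagrange multiplier. Alternatively, agent $i$ can reveal its constraints, so that those components are no longer needed. The errors of the two descriptions multiply, so the required accuracy can be split between them. A parameter $\theta_i\in[0,1]$ specifies the share assigned to the second description.

Put $\mathrm V_0=\{0\}\cup\mathrm V$, $q_0=r$ and $\theta_0=0$. Let $I_{ij}\in\mathbb R^{q_i\times q_j}$ be the identity if $i=j$ and zero otherwise. All agents keep identical copies of an estimate $x$ and of an invertible frame $T=[T_0,T_1,\dots,T_n]$, with $T_j\in\mathbb R^{d\times q_j}$. Agent $i$ also keeps a multiplier $\nu_i\in\mathbb R^{q_i}$ and a filter state $\sigma_i\in\mathbb R^d$. Its residuals are, for $j\in\mathrm V_0$,

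$$
e_i=A_ix-b_i,\qquad F_{ij}=A_iT_j-I_{ij},\qquad g_{ij}=T_j^T\big(\nabla f_i(x)+A_i^T\nu_i-\sigma_i\big).
$$

The algorithm works in epochs $t=0,1,\dots$, each of which gains $\ell$ bits of accuracy. Let $\epsilon_t=2^{-\ell t}$ and fix a scale $s>0$. In epoch $t$, the map $\mathcal Q_a$ rounds each entry to the nearest multiple of $s\epsilon_{t+1}^a$. The compressed residuals are

$$
\tilde e_i=\mathcal Q_1(e_i),\qquad \tilde g_{ij}=\mathcal Q_{1-\theta_j}(g_{ij}),\qquad
\tilde F_{ij}=\begin{cases}\mathcal Q_{\theta_i-\theta_j}(F_{ij}),&\theta_i>\theta_j,\\0,&\text{otherwise.}\end{cases}
$$

A finite initialization, described in Appendix A.1, provides public approximations $\hat A$ of $A$ and $\hat H_i$ of $\nabla^2f_i(x^*)$. Put $\hat H=\sum_i\hat H_i$. In each epoch, the **Constraint-Adapted Compression (CAC)** algorithm adds to its states the increments defined by

$$
\begin{aligned}
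\hat A_i\,\Delta x&=-\tilde e_i,\\
T_0^T\hat H\,\Delta x&=-\textstyle\sum_{l\in\mathrm V}\tilde g_{l0},\\
\Delta T_j&=-\textstyle\sum_{l\in\mathrm V}T_l\tilde F_{lj},\\
\Delta\nu_i&=-T_i^T\hat H\,\Delta x-\textstyle\sum_{l\in\mathrm V}\tilde g_{li},\\
T_j^T\Delta\sigma_i&=T_j^T\hat H_i\,\Delta x+\tilde g_{ij}+I_{ji}\,\Delta\nu_i,
\end{aligned}\tag{2}
$$

for all $i\in\mathrm V$ and $j\in\mathrm V_0$.

On a complete graph, agent $i$ broadcasts $\tilde e_i$, the $\tilde F_{ij}$ with $\theta_i>\theta_j$, and the $\tilde g_{ij}$ with $j\ne i$. We will see that this takes $\ell D_i(\theta)+\mathcal O(1)$ bits, where

$$
D_i(\theta)=q_i+\sum_{j\in\mathrm V_0\setminus\{i\}}q_j\Big[(1-\theta_j)+q_i(\theta_i-\theta_j)_+\Big]. \tag{3}
$$

The next theorem shows that no other use of the channel is better.

**Theorem 1.** *For Problem (1) on a complete graph,*

$$
\alpha^*=\max_{\theta\in[0,1]^n}\ \min_{i\in\mathrm V}\ \frac{R_i}{D_i(\theta)}. \tag{4}
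$$

*Under Assumption 1, CAC (2) attains every smaller exponent for suitable $\theta$, $\ell$ and $s$. The upper bound in (4) holds almost everywhere, and it holds on every graph.* $\square$

**Remark 1.** The optimal exponent does not depend on any condition number, and $1/\alpha^*$ is the value of a linear program of size $\mathcal O(n^2)$. If $q_i=q$ and $R_i=R$ for all $i$, convexity and symmetry allow all $\theta_i$ to be taken equal. Then

$$
\alpha^*=\frac{R}{\min\{d,\ q+r+qr\}}.
$$

For $q=r=1$, one bit of accuracy costs each agent three bits, however large $d=n+1$ is. For $q=r=n$, it costs $d=n^2+n$ bits, whereas counting gives only $2n$. $\square$

### 3.2 Constraint-Adapted Compression over General Graphs

On a general graph, the $\tilde g_{ij}$ can be summed along a spanning tree. The messages that update the frame must reach every agent, so they have to cross every vertex cut.

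For integers $p,\tau\ge1$, define

$$
\rho(p)=r+\sum_{i\in\mathrm V:\,q_i\ge p}q_i,\qquad \Sigma_\tau=\sum_{p\ge\tau}\frac1{p(p+1)\rho(p)}.
$$

Thus $\rho(p)$ is the dimension left free by the agents with fewer than $p$ constraints. Put

$$
\Psi=\min\Big\{d,\ \min_{\tau\ge1}\Big(\frac1{\Sigma_\tau}+\frac{d\,\rho(\tau)}{\kappa}\Big)\Big\}.
$$

**Theorem 2.** *For Problem (1) on any connected graph, with $R_i=R$ for all $i$,*

$$
\frac{R}{5\Psi}\le\alpha^*\le\frac{48R}{\Psi}.
$$

*Under Assumption 1, CAC (2) with relayed messages attains every exponent below $R/(5\Psi)$. The upper bound holds almost everywhere.* $\square$

**Remark 2.** If $q_i=q\ge1$ for all $i$, then $\Psi=\min\{d,(q+1)r+dr/\kappa\}$ and $q+1\le2d/\kappa$. Hence

$$
\alpha^*=\Theta\Big(\frac Rd\max\Big\{1,\frac\kappa r\Big\}\Big).
$$

The constraints therefore save more than a constant factor exactly when the connectivity is much larger than the dimension of the feasible set. On rings and trees, no compressor achieves such a saving, even if the feasible set is a line. $\square$

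**Remark 3.** Fractional values of $\theta$ are essential. Take a complete graph with $r=2^m$ and, for each $a=0,\dots,m$, with $4^{m-a}$ agents holding $2^a$ constraints each. Then $d=2\cdot4^m$ and $p\rho(p)=\Theta(d)$ for $p\le2^m+1$. Choosing $\tau=m$ gives $\Psi=\mathcal O(d/\log d)$. In contrast, every $\theta\in\{0,1\}^n$ has $\max_iD_i(\theta)\ge p\rho(p)\ge d/2$, where $p=1+\max_i\theta_iq_i$. $\square$

## 4. Conclusion

We have determined how much private equality constraints can reduce the communication needed for linear convergence. The optimal exponent has been found exactly on complete graphs and within an absolute constant on all connected graphs, using a single family of compressors. The results concern the asymptotic rate: the length of the initialization depends on the conditioning, and the algorithm needs smoother costs than those of [7]. Exact constants on general graphs, linearly dependent constraints and coupled constraints are not treated here.

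## Appendix

### A. Proof of Theorem 1

#### A.1 Convergence of CAC (2)

In this part, the constants in $\mathcal O(\cdot)$ depend only on $n$, $d$ and $M$. Fix $\theta$, and let $\gamma$ be the least positive number among $1$ and the differences $\theta_i-\theta_j$. Take $\ell\ge1/\gamma$.

*Initialization.* The agents flood $A_i$ and $b_i$, rounded to precision $\eta$. They then run a common projected gradient iteration on the rounded feasible set, flooding their gradients at precision $\eta$. The exact iteration is a contraction. Its fixed point is within $\mathcal O(\eta)$ of $x^*$, because the KKT matrices have uniformly bounded inverses under Assumption 1. After a fixed number of rounds, the agents thus share a point $x=x^*+\mathcal O(\eta)$.

They next flood rounded values $\hat g_i$ and $\hat H_i$ of their gradients and Hessians at $x$. With $\hat N$ an orthonormal basis of $\ker\hat A$, they set

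$$
T=[\hat N,\hat A^\dagger],\qquad \nu=-(\hat A^\dagger)^T\sum_l\hat g_l,\qquad
\sigma_i=\hat g_i+\hat A_i^T\nu_i-\frac1n\sum_l(\hat g_l+\hat A_l^T\nu_l).
$$

Then $\sum_i\sigma_i=0$. Since $\sum_i\nabla f_i(x^*)$ lies in the row space of $A$, all residuals are $\mathcal O(\eta)$. We take $\eta$ to be a sufficiently small multiple of $s$.

*Induction.* We claim that in epoch $t$,

$$
|e_i|_\infty\le s\epsilon_t,\qquad |g_{ij}|_\infty\le s\epsilon_t^{1-\theta_j},\qquad |F_{ij}|_\infty\le s\epsilon_t^{\theta_i-\theta_j}\ \text{ if }\theta_i>\theta_j. \tag{5}
$$

This holds for $t=0$. Suppose that it holds up to epoch $t$.

The matrix $[\hat A;\hat N^T\hat H]$ has a bounded inverse. Indeed, its product with $[\hat A^\dagger,\hat N]$ is block triangular, with diagonal blocks $I$ and $\hat N^T\hat H\hat N$. As long as $T$ stays near its initial value, (2) therefore gives

$$
\Delta x=\mathcal O(s\epsilon_t),\qquad \Delta\nu_i=\mathcal O(s\epsilon_t^{1-\theta_i}),\qquad \Delta T=\mathcal O(s\epsilon_t^\gamma).
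$$

Since $\epsilon_t\le\epsilon_t^\gamma\le2^{-t}$, both $x$ and $T$ stay within $\mathcal O(s)$ of their initial values when $s$ is small. In particular, every $F_{ij}$ is $\mathcal O(s)$. Together with (5), this gives

$$
F_{ij}=\mathcal O(s\epsilon_t^{\theta_i-\theta_j})\qquad\text{for all } i\in\mathrm V,\ j\in\mathrm V_0. \tag{6}
$$

Summing the last line of (2) over $i$ gives $T^T\sum_i\Delta\sigma_i=0$, so $\sum_i\sigma_i=0$ is preserved.

Let $u_i=\nabla f_i(x)+A_i^T\nu_i-\sigma_i$, and mark updated values by $+$. Substitution in (2) yields

$$
\begin{aligned}
e_i^+&=e_i-\tilde e_i+(A_i-\hat A_i)\Delta x,\\
F_{ij}^+&=F_{ij}-\tilde F_{ij}-\textstyle\sum_lF_{il}\tilde F_{lj},\\
T_j^Tu_i^+&=g_{ij}-\tilde g_{ij}+F_{ij}^T\Delta\nu_i+T_j^T\big(\nabla f_i(x^+)-\nabla f_i(x)-\hat H_i\Delta x\big),\\
g_{ij}^+&=T_j^Tu_i^+-\textstyle\sum_l\tilde F_{lj}^T\,T_l^Tu_i^+.
\end{aligned}
$$

The last terms of the first and third lines are $\mathcal O(s^2\epsilon_t)$. By (6), the powers of $\epsilon_t$ telescope in the remaining products:

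$$
F_{il}\tilde F_{lj}=\mathcal O(s^2\epsilon_t^{\theta_i-\theta_j}),\qquad
F_{ij}^T\Delta\nu_i=\mathcal O(s^2\epsilon_t^{1-\theta_j}),\qquad
\tilde F_{lj}^TT_l^Tu_i^+=\mathcal O(s^2\epsilon_t^{1-\theta_j}).
$$

Each residual in (5) thus becomes its rounding error plus $\mathcal O(s)$ times its old bound. The rounding error is at most half of the new bound, and the new bound is at least $2^{-\ell}$ times the old one. Hence (5) holds at $t+1$ if $s$ is a sufficiently small multiple of $2^{-\ell}$.

*The limit.* The estimate converges to a feasible point, with error $\mathcal O(\epsilon_t)$. To identify this point, take a unit vector $w\in\ker A$ and write $w=\sum_jT_jw_j$. Then $w_i=-\sum_jF_{ij}w_j$ for $i\in\mathrm V$. By (6), the number $\omega=\max_{i\in\mathrm V}\epsilon_t^{-\theta_i}\|w_i\|$ satisfies $\omega\le\mathcal O(s)(\omega+\|w_0\|)$. Thus $w_j=\mathcal O(\epsilon_t^{\theta_j})$ for all $j$, and

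$$
w^T\sum_i\nabla f_i(x)=w^T\sum_iu_i=\sum_{i,j}w_j^Tg_{ij}=\mathcal O(\epsilon_t).
$$

The limit is therefore $x^*$.

By (5), an entry compressed by $\mathcal Q_a$ needs $\ell a+\mathcal O(1)$ bits, which gives the count (3). On a complete graph, an epoch lasts $\ell\max_iD_i(\theta)/R_i+\mathcal O(1)$ rounds. Taking $\ell$ large proves the lower bound in (4).

#### A.2 Two Entropy Inequalities

In the following two lemmas, the random vectors and matrices are bounded, and the entropies in the statements are finite. Constants depend only on the dimensions and on these bounds.

**Lemma 1.** *Let $y,w$ take values in $\mathbb R^m$, and let $\zeta$ be any real random variable. Suppose that $y$ and $(w,\zeta)$ are independent given $Z$, and that $\Pr(|y^Tw-\zeta|>\epsilon)\le\delta$, where $\epsilon<1/(2\pi)$ and $\delta<1/9$. Then*

$$
h(y|Z)+h(w|Z)\le-(1-3\sqrt\delta)\,m\log(1/\epsilon)+\mathcal O(1).
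$$

*Proof.* Condition on $Z$, and let $\delta_Z$ be the conditional failure probability. Let $p,p'$ be the conditional densities of $y,w$. Put $\xi=(\log p(y))_+$ and $\xi'=(\log p'(w))_+$.

For $u\in(\sqrt{6\delta_Z},1)$, let $a_u,a'_u$ be the $u$-quantiles of $\xi,\xi'$. The event $\mathcal E=\{\xi\le a_u,\ \xi'\le a_u'\}$ has probability at least $u^2$. Since $\cos1>1/2$,

$$
\operatorname{Re}\mathbb E\big[\mathbf 1_{\mathcal E}\,e^{\mathrm i(y^Tw-\zeta)/\epsilon}\big]\ge\tfrac12(u^2-3\delta_Z)\ge u^2/4.
$$

By independence, this expectation has the form $\iint\varphi(y)\varphi'(w)e^{\mathrm iy^Tw/\epsilon}\,dy\,dw$, where $|\varphi|\le\min\{p,2^{a_u}\}$ and $|\varphi'|\le\min\{p',2^{a'_u}\}$. By the Cauchy–Schwarz inequality and Plancherel's theorem, its modulus is at most $(2\pi\epsilon)^{m/2}2^{(a_u+a_u')/2}$. Hence

$$
a_u+a_u'\ge m\log\frac1{2\pi\epsilon}+4\log u-4.
$$

The quantiles are nonnegative, so integration over $u$ gives

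$$
\mathbb E\xi+\mathbb E\xi'\ge(1-\sqrt{6\delta_Z})\,m\log(1/\epsilon)-\mathcal O(1).
$$

Bounded support gives $h(y)\le-\mathbb E\xi+\mathcal O(1)$, and likewise for $w$. Average over $Z$ and apply Jensen's inequality. $\square$

**Lemma 2.** *Let $N\in\mathbb R^{a\times m}$ and $w\in\mathbb R^m$ be random, and put $h_0=h(w|N,Z)$. Then*

$$
h(N|Z)+(m+a)h_0\le m\,h(Nw,w|Z)+\mathcal O\big(\log(2+|h_0|)\big).
$$

*Proof.* Let the columns of $W\in\mathbb R^{m\times m}$ be independent copies of $w$ given $(N,Z)$. Subadditivity and the change of variables $N\mapsto NW$ give

$$
m\,h(Nw,w|Z)\ge h(NW,W|Z)=h(N|Z)+mh_0+a\,\mathbb E\log|\det W|.
$$

It remains to bound the last expectation from below.

Gaussian elimination gives $\det W=\prod_l(W_{ll}-\xi_l)$ almost surely. Here $\xi_l$ depends only on the first $l-1$ columns and on the first $l-1$ entries of column $l$. The chain rule therefore gives $\sum_lh(W_{ll}|\xi_l)\ge h_0$.

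Let $[-K,K]$ contain all entries of $W$, and let $\bar\xi_l$ be the projection of $\xi_l$ onto this interval. For $\lambda\in(0,1)$, compare the law of $W_{ll}-\bar\xi_l$ with the density $\frac{\lambda}{4K}(|\cdot|/2K)^{\lambda-1}$ on $[-2K,2K]$. Gibbs' inequality and $|W_{ll}-\bar\xi_l|\le|W_{ll}-\xi_l|$ give

$$
h(W_{ll}|\xi_l)\le\log\frac{4K}\lambda+(1-\lambda)\,\mathbb E\log\frac{|W_{ll}-\xi_l|}{2K}.
$$

Summing over $l$ with $\lambda=1/(2+|h_0|)$ yields $\mathbb E\log|\det W|\ge h_0-\mathcal O(\log(2+|h_0|))$. $\square$

#### A.3 A Random Feasible Direction

Let the graph be arbitrary. Fix $\phi_i$ as in Definition 2, and write $X_i=(A_i,b_i,c_i)$. Suppose that an algorithm has exponent $\alpha>0$ on a set of data and seeds of positive measure. By Fubini's theorem, we can fix a seed and a constant $C$ such that

$$
\mathcal G=\{X:\ \|x_{i,k}-x^*\|\le C2^{-\alpha k}\ \text{ for all }i,k\}
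$$

has positive measure.

Split the coordinates of $\mathbb R^d$ into blocks of sizes $q_0,\dots,q_n$. For $J\subseteq\mathrm V$, put $J_0=J\cup\{0\}$. We write $v^J$ for the blocks of a vector $v$ indexed by $J$, and $A_{JS}$ for the submatrix with row blocks $J$ and column blocks $S$.

Choose a density point of $\mathcal G$ at which all $A_{JJ}$ are invertible, and fix $\delta\in(0,1/9)$. There is a closed cube around this point on which all $A_{JJ}$ are invertible and in which $\mathcal G$ has relative measure at least $1-\delta$. Let $X$ be uniform on this cube.

We stop the algorithm after $k$ rounds and put

$$
\epsilon=2^{-\alpha k},\qquad L=(1-3\sqrt\delta)\alpha k.
$$

From now on, constants may depend on everything except $k$. We write $\gtrsim$ and $\simeq$ for relations that hold up to $o(k)$.

Let $\Pi$ be the list of all transmitted words. The event $\Pi=\pi$ says that each agent sends its words in $\pi$ when it hears the words in $\pi$. This is a product event, so the $X_i$ are independent given $\Pi$.

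Let $z$ be uniform on $[1,2]^r$ and independent of $X$. Define the bounded random vector $v$ by

$$
Av=0,\qquad v^0=z.
$$

Note that $h(z)=0$. Although each block of $v$ depends on all the constraints, the entropy of $v$ splits among the agents.

**Lemma 3.** *Let $S\subseteq\mathrm V$ be the disjoint union of $S_1,\dots,S_m$. Let $Z=(\Xi,A_{\mathrm V\setminus S})$, where $\Xi$ is a function of $\Pi$. If $A_{S_1},\dots,A_{S_m}$ are independent given $Z$, then*

$$
h(v^S|z,Z)=\sum_{l=1}^m h(v^{S_l}|z,Z,A_{S\setminus S_l})+\mathcal O(1).
$$

*Proof.* Condition on $(z,Z)$. Write $A_S=[y,A_S']$, where $y$ is the first column, which multiplies $z_1$. For fixed $A'_S$, the map $y\mapsto v^S$ is affine with linear part $-z_1(A_{\mathrm{VV}}^{-1})_{SS}$. By Jacobi's identity, its absolute determinant is

$$
z_1^{q(S)}\,\big|\det A_{\mathrm V\setminus S,\mathrm V\setminus S}\big|\,/\,\big|\det A_{\mathrm{VV}}\big|.
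$$

This lies between two positive constants.

The equations $A_{\mathrm V\setminus S}v=0$ determine all of $v$ from $v^S$. Let $y_l(v,A'_{S_l})$ be the unique first column for which $A_{S_l}v=0$, and let $p_l$ be the conditional density of $A_{S_l}$. Change variables from $y$ to $v^S$ and integrate out $A_S'$. The density of $v^S$ is then within constant factors of

$$
\prod_l\psi_l(v),\qquad\text{where}\quad \psi_l(v)=\int p_l\big(y_l(v,A'),A'\big)\,dA'.
$$

Conditioning further on $A_{S\setminus S_l}$ does not change $p_l$. The same computation shows that the density of $v^{S_l}$ is then within constant factors of $\psi_l(v)$. Take logarithms and expectations. $\square$

With $\Xi$ constant, this computation shows that $v^S$ has a bounded density given $(z,A_{\mathrm V\setminus S})$. Conditioning on $\Pi$ lowers an entropy by at most $\mathcal O(k)$. The entropies of $v$ used here therefore lie between $-\mathcal O(k)$ and $\mathcal O(1)$.

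We restrict $k$ to a subsequence along which the limits

$$
\vartheta_j=\lim_k\frac{-h(v^j|z,\Pi,A_{-j})}{q_jL}\in[0,\infty),\qquad j\in\mathrm V,
$$

exist. Put $\vartheta_j=0$ if $q_j=0$ or $j=0$, and let $\theta_j=\min\{\vartheta_j,1\}$. Lemma 3 gives

$$
h(v^J|z,\Pi,A_{\mathrm V\setminus J})\simeq-L\sum_{j\in J}q_j\vartheta_j\qquad\text{for all }J\subseteq\mathrm V. \tag{7}
$$

We derive two consequences, which are used for both theorems.

*Information about a cost.* Let $\Gamma_i=I(c_i;\Pi|X_{-i},A_i,b_i)$. Take $i\in U\subsetneq\mathrm V$ and $J\subseteq\mathrm V\setminus U$. Let $\Xi$ be a function of $\Pi$ with the following two properties:

- $X_U$ and $X_{\mathrm V\setminus U}$ are independent given $\Xi$.
- $(\Xi,X_{\mathrm V\setminus U})$ determines the estimate of some agent $l\notin U$.

We claim that

$$
\Gamma_i\gtrsim(r+q(J))L+h(v^J|z,\Xi,A_U). \tag{8}
$$

Optimality and $Av=0$ give $v^T\sum_jc_j=v^T\sum_j\nabla\phi_j(x^*)$. On $\mathcal G$, replacing $x^*$ by $x_{l,k}$ causes an error $\mathcal O(\epsilon)$. Let $y=c_i^{J_0}$, and let $Z$ consist of $\Xi$ and all coordinates of $X_U$ other than $y$. On $\mathcal G$ we obtain

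$$
y^Tv^{J_0}=\zeta+\mathcal O(\epsilon),
$$

where $v$ and $\zeta$ are functions of $(Z,X_{\mathrm V\setminus U},z)$. They are thus independent of $y$ given $Z$, and Lemma 1 gives

$$
-h(y|Z)\gtrsim(r+q(J))L+h(v^{J_0}|Z).
$$

The left side is at most $\Gamma_i+\mathcal O(1)$ by the chain rule. The vector $v$ depends on $X_U$ only through $A_U$, so the first property gives $h(v^{J_0}|Z)=h(v^J|z,\Xi,A_U)$. This proves (8).

*Information about constraints.* Let $Q,J\subseteq\mathrm V$ be disjoint, and put $m=r+q(J)$ and $B=\mathrm V\setminus J$. The equations $A_Bv=0$ give $v^Q=Nv^{J_0}$, where $N$ consists of the row blocks $Q$ of $-A_{BB}^{-1}A_{BJ_0}$.

With all other data fixed, $N$ is an affine function of $A_{QJ_0}$. Its linear part is left multiplication by $-(A_{BB}^{-1})_{QQ}$, whose determinant is bounded away from zero by Jacobi's identity. Hence

$$
h(N|X_{\mathrm V\setminus Q})\ge-\mathcal O(1). \tag{9}
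$$

Let $Z=(\Xi,A_{B\setminus Q})$, where $\Xi$ is a function of $\Pi$. Since $(N,Z)$ is a function of $(\Pi,A_B)$, (7) gives $h(v^{J_0}|N,Z)\gtrsim-L\sum_{j\in J}q_j\vartheta_j$. Lemma 2 with $w=v^{J_0}$ now yields

$$
-h(N|Z)\gtrsim-m\,h(v^{Q\cup J}|z,Z)-(m+q(Q))\,L\sum_{j\in J}q_j\vartheta_j. \tag{10}
$$

#### A.4 The Converse Bound

Given $X_{-i}$, the words of agent $i$ determine $\Pi$. Hence

$$
kR_i\ge I(A_i;\Pi|X_{-i})+I(b_i;\Pi|X_{-i},A_i)+\Gamma_i. \tag{11}
$$

We bound the three terms in turn.

For the first, use (9) and (10) with $Q=\{i\}$, $\Xi=\Pi$ and $J=\{j\in\mathrm V:\vartheta_j<\vartheta_i\}$. Evaluating the entropy on the right of (10) by (7), we get

$$
I(A_i;\Pi|X_{-i})\gtrsim-h(N|Z)\gtrsim Lq_i\Big(m\vartheta_i-\sum_{j\in J}q_j\vartheta_j\Big)\ge Lq_i\sum_{j\in\mathrm V_0}q_j(\theta_i-\theta_j)_+.
$$

For the second, take $l\ne i$. On $\mathcal G$ we have $b_i=A_ix_{l,k}+\mathcal O(\epsilon)$, and $x_{l,k}$ is a function of $(\Pi,X_{-i})$. Conditioning on the indicator of $\mathcal G$, which costs at most one bit, gives

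$$
h(b_i|\Pi,X_{-i},A_i)\le(1-\delta)q_i\log\epsilon+\mathcal O(1).
$$

The second term is thus $\gtrsim q_iL$.

For the third, use (8) with $U=\{i\}$, $\Xi=\Pi$ and $J=\{j\in\mathrm V\setminus\{i\}:\vartheta_j<1\}$. Since conditioning reduces entropy, (7) gives

$$
\Gamma_i\gtrsim L\sum_{j\in\mathrm V_0\setminus\{i\}}q_j(1-\theta_j).
$$

Substituting the three bounds in (11) and letting $k\to\infty$, we obtain

$$
R_i\ge(1-3\sqrt\delta)\,\alpha\,D_i(\theta)\qquad\text{for all }i\in\mathrm V. \tag{12}
$$

Thus $(1-3\sqrt\delta)\alpha$ is at most the right side of (4). Letting $\delta\to0$ shows that each larger exponent occurs only on a null set. A union over rational exponents completes the proof. $\square$

### B. Proof of Theorem 2

For $\theta\in[0,1]^n$, let $u$ be uniform on $[0,1]$. Put $P=\{i\in\mathrm V:\theta_i\le u\}$ and $r_P=r+q(P)$. Define

$$
\bar r=\sum_{j\in\mathrm V_0}q_j(1-\theta_j)=\mathbb E\,r_P,\qquad
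w_i=q_i\sum_{j\in\mathrm V_0}q_j(\theta_i-\theta_j)_+=q_i\,\mathbb E[r_P\mathbf 1_{i\notin P}].
$$

By (3), $D_i(\theta)\ge\bar r+w_i$. Conversely, every distribution on a nested family of subsets of $\mathrm V$ arises in this way, with $\theta_i=\Pr(i\notin P)$.

#### B.1 Relaying the Messages

We use the multicast theorem of network coding [16, 17] in the following form. Consider a finite acyclic network with integer capacities, measured in symbols of a finite field with more elements than there are sinks. Suppose that, for every node set omitting some sink, the capacity leaving the set is at least the number of source symbols inside it. Then all source symbols can be delivered to all sinks.

**Lemma 4.** *If agent $i$ holds $a_i$ bits, then all agents can learn all these bits in $R^{-1}\max\{\max_ia_i,\ \kappa^{-1}\sum_ia_i\}+\mathcal O(1)$ rounds, where the constant depends only on $n$.*

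*Proof.* Use symbols of $\lceil\log(n+1)\rceil$ bits, and group that many rounds into one slot. An agent then sends $R$ symbols per slot.

For $K$ slots, form a network with nodes $(i,t)$, $0\le t\le K$, sources $(i,0)$ and sinks $(i,K)$. For $t<K$, join $(i,t)$ to a relay node of its own by an edge of capacity $R$. Join this relay to $(j,t+1)$ for every neighbor $j$ of $i$, and join $(i,t)$ to $(i,t+1)$. These latter edges have a capacity exceeding the total number of source symbols.

Consider a node set that omits a sink and is left by none of the large edges. Its layers $B_0\subseteq\dots\subseteq B_K$ are proper subsets of $\mathrm V$, so $B_t=B_{t+1}$ for at least $K-n$ values of $t$. At least $\min\{\kappa,|B_t|\}$ members of $B_t$ have a neighbor outside $B_t$, since otherwise fewer than $\kappa$ vertices would separate $\mathrm G$. The outgoing capacity is thus at least $(K-n)R\min\{\kappa,|B_0|\}$. Finally,

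$$
\sum_{i\in B_0}a_i\le\min\{\kappa,|B_0|\}\,\max\Big\{\max_ia_i,\ \kappa^{-1}\sum_ia_i\Big\}.
$$

The multicast theorem therefore applies within the stated number of rounds. $\square$

In each epoch, the sums $\sum_l\tilde g_{lj}$ are collected along a spanning tree and then sent back down it. Their integer representations are added modulo a sufficiently large power of two, least significant bit first, so that each level adds one round of delay. This takes $2\ell\bar r/R+\mathcal O(1)$ rounds.

The remaining messages of agent $i$ have $\ell(q_i+w_i)+\mathcal O(1)$ bits and are delivered by Lemma 4. By Appendix A.1, CAC attains every exponent below $R/\bar D$, where

$$
\bar D=2\bar r+\max\Big\{\max_i(q_i+w_i),\ \frac1\kappa\sum_i(q_i+w_i)\Big\}.
$$

The choice $\theta=0$ gives $\bar D\le3d$.

For a given $\tau$, draw $p\ge\tau$ with probability $1/\big(p(p+1)\rho(p)\Sigma_\tau\big)$, and let $P=\{i\in\mathrm V:q_i\ge p\}$. Then $r_P=\rho(p)\le\rho(\tau)$. Using $\sum_{p\ge a}1/(p(p+1))=1/a$, we get

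$$
\bar r\le1/\Sigma_\tau,\qquad w_i\le1/\Sigma_\tau.
$$

Moreover, $q_i\le\bar r+w_i$, because $r_P\ge q_i$ when $i\in P$ and $r_P\ge1$ always. We also have $\sum_i(q_i+w_i)\le2d\rho(\tau)$. Hence $\bar D\le5/\Sigma_\tau+2d\rho(\tau)/\kappa$. The best of these choices gives $\bar D\le5\Psi$.

#### B.2 The Converse Bound

Keep the setting of Appendix A.3, and put $D=R/((1-3\sqrt\delta)\alpha)$, so that $kR=DL$. It suffices to prove $\Psi\le48D$. This is clear if $D>d/8$, so assume $D\le d/8$. Let

$$
J=\{j\in\mathrm V:\vartheta_j\le1/4\},\qquad m=r+q(J).
$$

*Step 1: the vertex cut.* If $\mathrm G$ is not complete, let $S$ be a vertex cut of size $\kappa$, and let $U$ be a component of $\mathrm G-S$ with the least $q(U)$. If $\mathrm G$ is complete, let $U$ consist of an agent with the least $q_i$, and let $S=\mathrm V\setminus U$. In both cases, $|S|=\kappa$ and $q(U)\le d/2$.

Let $\Xi$ consist of the words sent by $U\cup S$. The agents in $U$ can be simulated from $X_U$ and the words of $S$. The other agents can be simulated from $X_{\mathrm V\setminus U}$ and the words of $U$. By induction on the rounds, $\Xi$ takes a given value if and only if both simulations reproduce that value. This is a product event, so $\Xi$ has both properties required for (8).

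Apply (8) to some $i\in U$ and to the set $\mathrm V\setminus U$. Since $\Gamma_i\le DL$ by (11),

$$
-h(v^{\mathrm V\setminus U}|z,\Xi,A_U)\gtrsim(d-q(U)-D)L\ge3dL/8.
$$

Let $Q=\mathrm V\setminus(U\cup J)$ and $Z=(\Xi,A_{U\setminus J})$. Apply Lemma 3 to the two sets $\mathrm V\setminus U$ and $U\cap J$, whose union is $Q\cup J$. The entropy belonging to the second set is at most $\mathcal O(1)$, so

$$
-h(v^{Q\cup J}|z,Z)\gtrsim3dL/8.
$$

We have $m+q(Q)\le d$ and $\sum_{j\in J}q_j\vartheta_j\le m/4$. Hence (10) gives $-h(N|Z)\gtrsim mdL/8$.

On the other hand, $Z$ is a function of $X_U$ and the $\kappa DL$ bits sent by $S$. By (9), $-h(N|Z)\le\kappa DL+\mathcal O(1)$. Therefore

$$
md\le8\kappa D. \tag{13}
$$

*Step 2: the individual data rates.* By (12), $\bar r\le D$ and $w_i\le D$ for all $i$. Let $p^*$ be the least $p\ge1$ with $\rho(p)\le2r_P$, and let $\tau$ be the least $p\ge1$ with $\rho(p)\le2m$. If $u\le1/4$, then $r_P\le m$, and so $p^*\ge\tau$.

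Fix $p$, and let $H=\{i\in\mathrm V:q_i\ge p\}$. If $p^*>p$, then $r+q(H)>2r+2q(P)$, which implies $q(H\setminus P)>q(H)/2$. This event is impossible if $H$ is empty. Otherwise,

$$
\mathbb E[r_P\mathbf 1_{p^*>p}]\le\frac2{q(H)}\sum_{i\in H}w_i\le\frac{2D}p.
$$

Together with $\bar r\le D$, this gives, for every $p\ge1$,

$$
\mathbb E[r_P\mathbf 1_{p^*\ge p}]\le\frac{4D}p=4D\sum_{a\ge p}\frac1{a(a+1)}.
$$

Since $1/\rho(p)$ is nondecreasing, summation by parts yields

$$
\frac14\le\Pr(p^*\ge\tau)\le\mathbb E\Big[\frac{2r_P}{\rho(p^*)}\mathbf 1_{p^*\ge\tau}\Big]\le8D\,\Sigma_\tau.
$$

Thus $1/\Sigma_\tau\le32D$. By (13), $d\rho(\tau)/\kappa\le2md/\kappa\le16D$. Hence $\Psi\le48D$, and letting $\delta\to0$ completes the proof. $\square$
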